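\documentclass[12pt]{extarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\E}{\mathbb{E}}

\title{Training the Oracle for Metrical Task Systems\\ with Predicted Saturation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

Online algorithms with machine learned advice are usually analyzed in terms of the error of the advice, and the choice of what advice to give is left to the learner. For uniform metrical task systems on $n$ states, Rao \cite{Rao} proposed an oracle that predicts, once per phase, when each state will be saturated, and the Last Predicted State (LPS) algorithm that follows it.

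We ask how much is lost when everything a learner could know about a random phase is compressed into one such prediction. Our benchmark is the best phase algorithm that knows the distribution of the saturation times and reacts to every saturation it sees.

For independent saturation times, the loss is a factor of $\Theta(\log\log n)$. We give a polynomial time oracle, trained on polynomially many past phases, that achieves this factor, and we construct distributions on which every prediction loses it. By contrast, the prediction with the least expected error can lose a factor of $\Omega(n)$. For correlated saturation times the loss is $\Theta(\log n)$, and the best prediction is hard to approximate within $(\log n)^{1-\varepsilon}$.

\newpage

\section{Introduction}

\subsection{Problem Statement}

The LPS algorithm of Rao \cite{Rao} receives a predicted saturation time for every state at the start of a phase. Whenever it has to move, it takes the unsaturated state that was predicted to last longest. If the predictions have total absolute error $\eta$, it moves $O(1+\sqrt{\eta})$ times.

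Suppose now that phases are drawn from a distribution, so that there is something for the oracle to learn. Even a perfectly trained oracle has large error if the phases are random enough, and it must still commit to one number per state. An algorithm that held the distribution itself could instead reconsider as the phase unfolds. This raises our question: \emph{is there always a single prediction with which LPS does nearly as well as such an algorithm, and can it be learned?}

For independent saturation times with arbitrary distributions, we settle the worst case loss up to a constant factor. A suitable prediction loses a factor of $O(\log\log n)$ (Theorem \ref{thm:upper}), this factor is unavoidable (Theorem \ref{thm:lower}), and the prediction can be learned efficiently (Theorem \ref{thm:samples}). We also show that the usual ways of training an oracle fail (Theorem \ref{thm:naive}), and that independence is needed both for good predictions to exist and for them to be found (Theorem \ref{thm:correlated}).

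\subsection{Definitions}

A \textit{uniform task system} has states $1,\dots,n$, and a move between two of them costs $1$. At each time step a task arrives with a processing cost for every state. Following \cite{BLS,Rao}, a state is \textit{saturated} once its processing costs in the current \textit{phase} add up to at least $1$, and the phase ends when all states are saturated. We measure time from the start of the phase and write $X_i\geq 1$ for the saturation time of state $i$, so $i$ is unsaturated at time $t$ exactly when $X_i>t$. Several states may be saturated at once. Every vector $X$ of positive integers can occur: let the task at time $t$ cost $1$ in the states with $X_i\le t$ and $0$ elsewhere.

We draw $X$ from a finitely supported distribution $D$. A \textit{phase algorithm} picks a state at time $0$. It is \textit{evicted} when its state becomes saturated, and it then picks an unsaturated state if one remains. A pick at time $t$ may depend on $D$, on random bits, and on which states were saturated at each time up to and including $t$. It does not see the partial processing costs of unsaturated states. The \textit{cost} of the phase is the number of picks, which equals the number of evictions. This count determines the competitive ratio up to a constant factor \cite[Lemma 1.1]{Rao}. We write $\ON(D)\geq1$ for the least expected cost of a phase algorithm.

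A \textit{prediction} is an array $h$ of $n$ distinct numbers, and its error is $\eta=\sum_i|h[i]-X_i|$. LPS depends on $h$ only through the \textit{list} $L$ of the states in decreasing order of $h$, and every list arises in this way. A state is a \textit{record} of $L$ if its saturation time is strictly larger than those of all states before it. When a record is saturated, the first unsaturated state in $L$ is the next record, so LPS picks exactly the records. Its expected cost is therefore
\[
R_D(L)=\E_{X\sim D}[\text{number of records of }L].
\]

We write $u_i(t)=\Pr[X_i>t]$, and $u_B(t)=\sum_{i\in B}u_i(t)$ for a set $B$ of states. The \textit{conditional median} of state $i$ at time $t$ is
\[
\med_i(t)=\min\{t'\geq t: u_i(t')\le u_i(t)/2\}.
\]
If $D$ is a \textit{product distribution}, meaning that the $X_i$ are independent, then
\begin{equation}\label{eq:empty}
\Pr\Big[\max_{i\in B}X_i\le t\Big]=\prod_{i\in B}(1-u_i(t))\le e^{-u_B(t)}.
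\end{equation}
Times are integers, $\log$ has base $2$, and $H_n$ is the $n$th harmonic number.

\subsection{Previous Work}

\subsubsection{Metrical Task Systems}

Borodin, Linial, and Saks \cite{BLS} introduced task systems and showed that picking a uniformly random unsaturated state takes at most $H_n$ picks per phase in expectation. In our terms, a uniformly random ordering of at most $n$ fixed numbers has at most $H_n$ records in expectation, because the $j$th entry is a record with probability at most $1/j$. Hence some list always has $R_D(L)\le H_n$. We know of no earlier comparison of lists with $\ON(D)$ that improves on this factor.

The closest results concern paging against a known distribution, which was studied by Karlin, Phillips, and Raghavan \cite{KPR} (see \cite{CT} for Markov task systems). When the times between requests are independent, Lund, Phillips, and Reingold \cite{LPR} showed that evicting the page with the latest median request time is within a factor $5$ of the best online algorithm. Pabbaraju and Vakilian \cite{PV} improved the factor to $4$. The argument carries over to phases, and we recall it because our upper bound builds on it.

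\begin{lemma}[after \cite{LPR,PV}]\label{lem:median}
Let $D$ be a product distribution. The algorithm whose pick at time $t$ is the unsaturated state with the largest $\med_i(t)$ has expected cost at most $4\,\ON(D)$.
\end{lemma}

\begin{proof}
Run an optimal algorithm alongside it and condition on the past. Suppose the median rule picks $i$ at time $t$, and the optimal algorithm is then in the unsaturated state $i'$. If $i'\ne i$, the events $X_i\geq\med_i(t)$ and $X_{i'}\le\med_i(t)$ are independent and each has probability at least $1/2$. So whether or not $i'=i$, the optimal algorithm is evicted in $(t,X_i]$ with probability at least $1/4$. These intervals are disjoint for different picks.
\end{proof}

This rule needs fresh predictions at every pick, whereas LPS gets only one. The ratio we study is thus an adaptivity gap in the sense of Dean, Goemans, and Vondr\'ak \cite{DGV}. Fixed lists also appear in distributed systems. Godfrey, Shenker, and Stoica \cite{GSS} found that replacing failed nodes from a preference list, chosen for some other purpose, causes many more replacements than random choice does.

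\subsubsection{Machine Learned Advice}

Rao's model adapts the predicted request times that Lykouris and Vassilvitskii \cite{LV} used for caching. Antoniadis et al.\ \cite{ACEPS} treat general task systems with an oracle that recommends a state at every step, and Emek et al.\ \cite{EGPS} use randomly infused advice that names the state to be saturated last. These guarantees are stated in terms of the quality of the advice that is supplied.

On the training side, Khodak et al.\ \cite{KBTV} learn predictions by minimizing an upper bound on the algorithm's cost that is expressed through the prediction error. Anand, Ge, and Panigrahi \cite{AGP} show for ski rental that the learner does better with a loss tailored to the online problem. We take the second view.

\section{Results}

We begin with two natural ways to train the oracle and show that both fail. Their failure suggests the construction in Section \ref{sec:main}, which we then prove optimal.

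\subsection{A Motivating Discussion}

The guarantee for LPS suggests minimizing $\E[\eta]$, which amounts to predicting the median of each $X_i$. More generally, we could score each state by some statistic of its own distribution and sort by score.

\begin{theorem}\label{thm:naive}
\begin{enumerate}
\item[(a)] For every $n$ there is a product distribution on which some list has $R_D(L)\le3$, while the unique prediction minimizing $\E[\eta]$ has expected cost at least $n/3$.
\item[(b)] For infinitely many $n$ there is a product distribution on which some list has $R_D(L)\le3$, while sorting the states by any linear order on distributions has expected cost $\Omega(\log n)$.
\end{enumerate}
\end{theorem}

In both examples, a state is unlikely to get through an early stretch of the phase, but lasts long if it does. Such a state is useful only if the states listed before it carry LPS past that stretch. Its proper place in the list therefore depends on the other states.

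\begin{proof}
(a) Let $X_i=n+1-i$ with probability $2/3$ and $X_i=n+i$ otherwise. The unique minimizer is $h[i]=n+1-i$, with list $1,2,\dots,n$. In this list every state that takes its larger value is a record. In the reversed list no record comes after the first state that takes its larger value, so there are at most $3$ records in expectation.

(b) Let $q\geq1$ and $n=2\cdot4^q$. Each state draws an independent $G$ with $\Pr[G=j]=2^{-j}$ for $j\geq1$. If $G>q$, it is saturated at time $2q+1$. Otherwise it is saturated at time $q+G$ if it has type A, and at time $G$ if it has type B. There are $4^q$ states of each type.

List one state of type A, then all of type B, then the rest. The first two parts contain at most two records. The last part contains at most $q$, and none unless all type B states have $G\le q$. The expected cost is at most $2+qe^{-2^q}\le3$.

A sorted list begins with all states of one type. For each $j\le q$, one of these has $G\geq j$ with probability at least $1/2$. The first such state is a record, and it has $G=j$ with probability $1/2$. The expected cost is at least $q/4$.
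\end{proof}

\subsection{An Optimal Oracle}\label{sec:main}

The Median Batch oracle (Algorithm \ref{alg:batch}) builds its list while sweeping through time. It waits until the states already listed are about to run out, and then appends a batch of the states that look best from that moment on. Throughout, $n\geq2$ and
\[
\lambda=1+\log n,\qquad \mu=\lceil2\ln\lambda\rceil .
\]

\begin{algorithm}[ht]
\SetAlgoLined
$U_1\leftarrow\{1,\dots,n\}$, $\tau_1\leftarrow0$, $j\leftarrow1$, $L\leftarrow$ the empty list\;
\While{$U_j\neq\emptyset$}{
Sort $U_j$ in decreasing order of $\med_i(\tau_j)$, breaking ties arbitrarily\;
$B_j\leftarrow$ the shortest prefix with $u_{B_j}(\tau_j)\geq2\mu$, or all of $U_j$ if there is none\;
Append $B_j$ to $L$ in uniformly random order\;
$\tau_{j+1}\leftarrow$ the first time $t$ with $u_{B_1\cup\dots\cup B_j}(t)<\mu$\;
$U_{j+1}\leftarrow U_j\setminus B_j$, $j\leftarrow j+1$\;
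}
\caption{Median Batch oracle}\label{alg:batch}
\end{algorithm}

The oracle runs before the phase begins, in time polynomial in the size of the tables of the $n$ distributions. The batches $B_j$ and the times $\tau_j$ are not random.

\begin{theorem}\label{thm:upper}
For every product distribution $D$, the Median Batch list satisfies
\[
\E[R_D(L)]\le21\mu\cdot\ON(D)=O(\log\log n)\cdot\ON(D).
\]
\end{theorem}

The idea is that a state can be a record only if the earlier batches fail to last as long as it does. Whenever that failure is likely, every online algorithm is likely to be evicted during the same period, and we charge the record to that eviction. Only $O(\mu)$ listed states are expected to be in play at any time, so each eviction is charged $O(\mu)$.

\begin{proof}
Fix an optimal phase algorithm and let $p_t$ be the probability that it is evicted at time $t$, so that $\sum_tp_t=\ON(D)$. For $a\le b$, call state $i$ \textit{durable} for $(a,b]$ if $u_i(b)>u_i(a)/2$, or equivalently if $\med_i(a)>b$.

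\begin{lemma}\label{lem:evict}
Let $F$ be the event that $X_i\le b$ for every state $i$ that is durable for $(a,b]$. Then
\[
\Pr[F]\le2\sum_{a<t\le b}p_t+\Pr\Big[\max_iX_i\le a\Big].
\]
\end{lemma}

\begin{proof}
Condition on the algorithm's random bits and on the saturations up to time $a$, and suppose the phase has not ended. After any pick at time $a$, the algorithm is in a state $i$ with $X_i>a$. By independence, $X_i$ has its original distribution conditioned on $X_i>a$. If $i$ is durable, then $F$ implies an eviction in $(a,b]$. If it is not, such an eviction has probability at least $1/2$. In both cases the conditional probability of $F$ is at most twice that of an eviction in $(a,b]$. Now average over the conditioning.
\end{proof}

Let $J$ be the number of batches and $P_j=B_1\cup\dots\cup B_j$, with $P_0=\emptyset$. Every batch has $u_{B_j}(\tau_j)\le2\mu+1\le3\mu$. For $j<J$ we also have $u_{B_j}(\tau_j)\geq2\mu$, and so $\tau_1<\dots<\tau_J$.

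\begin{lemma}\label{lem:batches}
The batches have the following properties.
\begin{enumerate}
\item[(a)] $J\le\lambda$.
\item[(b)] For every $t\geq0$, we have $\sum_{j\le J:\,\tau_j\le t}u_{B_j}(t)\le4\mu$.
\item[(c)] For $j<J$ and $b\geq\tau_j$, we have $\Pr[\max_{i\in P_j}X_i\le b]\le2\sum_{\tau_j<t\le b}p_t+2e^{-\mu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j<J$ we have $u_{B_j}(\tau_{j+1})<\mu\le u_{B_j}(\tau_j)/2$, so some member of $B_j$ is not durable for $(\tau_j,\tau_{j+1}]$. Since $U_j$ was sorted by median, no member of $U_{j+1}$ is durable for this interval either. Hence $u_{U_{j+1}}(\tau_{j+1})\le u_{U_j}(\tau_j)/2$. If $J\geq2$, this gives $2\le u_{U_{J-1}}(\tau_{J-1})\le n2^{2-J}$, and so $J\le\lambda$.

(b) If $j\le J$ is the last index with $\tau_j\le t$, the sum is at most $u_{P_{j-1}}(\tau_j)+u_{B_j}(\tau_j)\le\mu+3\mu$.

(c) Suppose first that $P_j$ contains every state that is durable for $(\tau_j,b]$. Then we apply Lemma \ref{lem:evict}, whose last term is at most $e^{-2\mu}$ by \eqref{eq:empty}. Otherwise $U_{j+1}$ contains a durable state, so all of $B_j$ is durable. Then $u_{B_j}(b)\geq\mu$, and \eqref{eq:empty} bounds the probability by $e^{-\mu}$.
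\end{proof}

We now count records. The first batch has only $u_{B_1}(0)\le3\mu$ states. For $j\geq2$, call a record $i\in B_j$ \textit{early} if $X_i\le\tau_j$, and \textit{late} otherwise.

Batch $j$ can have an early record only if all of $P_{j-1}$ is saturated by time $\tau_j-1$. By the choice of $\tau_j$ we have $u_{P_{j-1}}(\tau_j-1)\geq\mu$, so this has probability at most $e^{-\mu}$. For any fixed $X$, the random order gives the batch at most $H_n\le\lambda$ records in expectation. The expected number of early records is therefore at most $\lambda^2e^{-\mu}\le1$.

A state $i\in B_j$ with $X_i=x$ can be a record only if all of $P_{j-1}$ is saturated by time $x-1$. By independence and Lemma \ref{lem:batches}(c), the expected number of late records is at most
\begin{equation}\label{eq:late}
\sum_{j=2}^J\sum_{i\in B_j}\sum_{x>\tau_j}\Pr[X_i=x]\Big(2\sum_{\tau_{j-1}<t<x}p_t+2e^{-\mu}\Big).
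\end{equation}
The coefficient of $2p_t$ in \eqref{eq:late} is
\[
\sum_{2\le j\le J:\ \tau_{j-1}<t}u_{B_j}\big(\max(t,\tau_j)\big).
\]
The indices with $\tau_j\le t$ contribute at most $4\mu$, by Lemma \ref{lem:batches}(b). At most one index has $\tau_{j-1}<t<\tau_j$, and it contributes at most $3\mu$. The terms of \eqref{eq:late} with $e^{-\mu}$ add up to at most $6\mu\lambda e^{-\mu}\le6\mu/\lambda\le3\mu$. Altogether,
\[
\E[R_D(L)]\le3\mu+1+14\mu\,\ON(D)+3\mu\le21\mu\,\ON(D).\qedhere
\]
\end{proof}

The factor $\mu$ might look like the price of a crude union bound. In fact no oracle avoids it, whatever its running time.

\begin{theorem}\label{thm:lower}
For all integers $n$ and $c$ with $1\le c\le2^{-16}\log n$, there is a product distribution $D$ on $n$ states such that $\ON(D)\le7c$, while every list $L$ has
\[
R_D(L)\geq\frac{c}{160}\log\Big(\frac{\log n}{c}\Big).
\]
\end{theorem}

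By averaging, the bound also holds for random lists. Taking $c=1$ shows that the worst case loss is $\Theta(\log\log n)$. More generally, Theorems \ref{thm:upper} and \ref{thm:lower} match for every $c\le(\log n)^{1-\varepsilon}$, where $\varepsilon>0$ is fixed.

We first describe the construction informally. Time is covered by a staircase of overlapping intervals, $m$ deep. Each interval belongs to a large group of states, and with probability $1/2$ some member of the group reaches the start of the interval and then lasts to its end. An online algorithm climbs about $m$ stairs with one pick. A list that offers each group as soon as it becomes useful pays for a constant fraction of the individual stairs. A list that holds groups back is more often left without cover. In the uncovered places we put a finer staircase of depth $m/2$, which poses the same dilemma at higher stakes, and so on. The depths add up to less than $2m$, which keeps $\log\log n$ of order $m$.

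\begin{proof}
Let $k\geq1$ be the largest integer with $2^{k+3}\le\log(\log n/c)$. It suffices to prove $R_D(L)\geq c2^k/10$.

\medskip
\noindent\textbf{Step 1: The distribution.} For \textit{levels} $r=1,\dots,k$, put
\[
m_r=2^{k+3-r},\quad \sigma_r=m_1+\dots+m_r,\quad M=2^{\sigma_k},\quad w_r=M2^{r-1-\sigma_{r-1}},\quad d_r=w_r/m_r,
\]
with $\sigma_0=0$. Then $w_1=M$, $w_{r+1}=2^{1-m_r}w_r\le d_r$, and $d_k=2^{k+4}$. So $w_1,d_1,w_2,d_2,\dots,d_k$ is a nonincreasing sequence of powers of two, and each term divides the previous one.

For every level $r$ and every multiple $s$ of $d_r$ with $0<s\le(c+1)M$, create a \textit{group} of $2^s$ states with \textit{start} $s$ and \textit{span} $[s,s+w_r)$. Each of these states independently has
\[
\Pr[X_i\le y]=2^{-\omega_i(y)}\quad(y\geq1),\qquad
\omega_i(y)=\begin{cases}2^{-\min(y,s)}&y<s+w_r,\\0&y\geq s+w_r.\end{cases}
\]
Thus a state is either saturated by its start, or is saturated exactly at time $s+w_r$. A group is \textit{live} if the latter happens for some member. Groups are live independently, each with probability $1/2$. We add one \textit{initial} state with $X_i=M$, and set $\omega_i(y)=0$ for it when $y\geq M$. We call $\omega_i(y)$ the \textit{weight} of $i$ at $y$. For $y\geq M$, a set of total weight $\omega$ at $y$ is entirely saturated by time $y$ with probability $2^{-\omega}$.

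There are at most $k2^{(c+1)M+1}\le2^{3cM}$ states, and $3cM\le c2^{2^{k+3}}\le\log n$. We can reach exactly $n$ by adding states with $X_i=1$. These never lower the number of records and do not affect the algorithm below, so we ignore them.

Let $W=[M,(c+1)M)$. Cut $W$ into consecutive \textit{level $r$ cells} of length $d_r$, and also into \textit{level $r$ blocks} of length $w_r$. A level $r$ cell lies in exactly $m_r$ spans of level $r$ and is disjoint from the others.

\medskip
\noindent\textbf{Step 2: An online algorithm.} Pick the initial state at time $0$. When evicted at time $t$, consider the unsaturated states with start at most $t$, and pick one whose span ends last. If there is none, pick any unsaturated state. There is one pick before $W$ and at most one after $W$. A pick made during the span of a live group lasts at least until that span ends, so each live span contains at most one pick.

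A time in $W$ lies in no live span with probability $2^{-\sigma_k}$. Such times account for at most $cM2^{-\sigma_k}=c$ picks in expectation. Assign every other time in $W$ to the smallest level at which a live span contains it.

A level $r$ block lies inside one cell of each smaller level. So it contains a time assigned to $r$ with probability at most $2^{-\sigma_{r-1}}$. Every level $r$ span that meets the block contains its first or its last time. Hence two live spans suffice to cover the times in the block that are assigned to $r$, and these times contain at most two picks. Level $r$ thus accounts for at most $2(cM/w_r)2^{-\sigma_{r-1}}=c2^{2-r}$ picks in expectation. In total, $\ON(D)\le2+c+4c\le7c$.

\medskip
\noindent\textbf{Step 3: An arbitrary list.} Fix $L$. For $0\le x\le(c+1)M$, let $Q_x$ consist of the first $2^x$ states of $L$. There are enough states, since some group has start $(c+1)M$. Give a state with start $s$ the \textit{mass} $2^{-s}$. Each group has total mass $1$, and the weight of a state at any time in its span equals its mass. Since $|Q_x|=2^x$, we have:
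\begin{itemize}
\item[(A)] The states of $Q_x$ with start at least $x$ have total mass at most $1$, and total weight at most $1$ at every $y\geq x$.
\end{itemize}

Call a level $r$ cell $[s,s+d_r)$ \textit{thin} if the $m_r$ level $r$ groups whose spans contain it have total mass at most $m_r-3$ in $Q_{s+d_r}$. Call it \textit{exposed} if it is thin and so are the cells of levels $1,\dots,r-1$ that contain it. We regard $W$ as an exposed cell of level $0$. Summing over levels gives:
\begin{itemize}
\item[(B)] If $C$ is an exposed level $r$ cell and $x$ is at most its right endpoint, then the groups of level at most $r$ whose spans contain $C$ have total mass at most $\sigma_r-3r$ in $Q_x$.
\end{itemize}

We find records as follows. Let $x<x'$. If all of $Q_x$ is saturated by time $y$ and some state of $Q_{x'}\setminus Q_x$ is not, then $Q_{x'}\setminus Q_x$ contains a record. The two events are independent.

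\medskip
\noindent\textbf{Case 1:} For some $r$, the exposed level $r$ cells cover less than a $2^{-r}$ fraction of $W$.

Take the least such $r$. Consider the level $r$ cells that are not thin but lie in an exposed level $r-1$ cell. They cover more than a $2^{1-r}-2^{-r}=2^{-r}$ fraction of $W$, so their number is at least
\[
2^{-r}cM/d_r=c\,m_r2^{\sigma_{r-1}-2r+1}.
\]
Let $C=[s,s+d_r)$ be one of them, and put
\[
x=s-4d_r,\qquad x'=s+d_r,\qquad y=x+w_r-1.
\]
Since $8d_r\le w_r\le M$, we have $x>0$ and $C\subseteq[x,y]$.

The five level $r$ groups with starts $x,x+d_r,\dots,s$ have spans that contain both $C$ and $y$. As $C$ is not thin, their mass in $Q_{x'}$ exceeds $(m_r-3)-(m_r-5)=2$. By (A), their mass in $Q_x$ is at most $1$. So $Q_{x'}\setminus Q_x$ has weight at least $1$ at $y$, and contains a state unsaturated at $y$ with probability at least $1/2$.

Next we bound the weight of $Q_x$ at $y$. States with start at least $x$ contribute at most $1$, by (A). A state with an earlier start and positive weight at $y$ has a span containing $[x-1,y]$. This span is longer than $w_r$, so its level is less than $r$. It contains $C$, and hence the exposed level $r-1$ cell around $C$. By (B), such states contribute at most $\sigma_{r-1}-3(r-1)$.

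It follows that $Q_{x'}\setminus Q_x$ contains a record with probability at least $2^{3r-5-\sigma_{r-1}}$. The interval $(x,x']$ has length $5d_r$, so each state lies in $Q_{x'}\setminus Q_x$ for at most five cells $C$. Therefore
\[
R_D(L)\geq\frac15\cdot c\,m_r2^{\sigma_{r-1}-2r+1}\cdot2^{3r-5-\sigma_{r-1}}=\frac{c\,m_r2^{r-4}}5=\frac{c2^k}{10}.
\]

\medskip
\noindent\textbf{Case 2:} The exposed level $k$ cells cover at least a $2^{-k}$ fraction of $W$.

Let $x$ be a time in the second half of an exposed level $k$ cell $[s,s+d_k)$. There are at least $2^{-k-1}cM$ such times. All starts are multiples of $d_k$, so a start that is at most $x$ is at most $s$. The states with such starts, together with the initial state, number at most $k2^{s+1}$. This is at most $2^{x-1}$, because $x-s\geq2^{k+3}$.

At least $2^{x-1}$ states of $Q_{x+1}\setminus Q_x$ thus have start greater than $x$, and each has weight $2^{-x}$ at $x$. One of them is unsaturated at $x$ with probability at least $1-2^{-1/2}>1/4$. By (A) and (B), the weight of $Q_x$ at $x$ is at most $1+\sigma_k-3k$. So $Q_{x+1}\setminus Q_x$ contains a record with probability at least $2^{3k-3}/M$. These sets are disjoint for different $x$, which gives
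\[
R_D(L)\geq2^{-k-1}cM\cdot\frac{2^{3k-3}}{M}=\frac{c4^k}{16}\geq\frac{c2^k}{10}.\qedhere
\]
\end{proof}

\subsection{Adjusting For Unknown Distributions}

A real oracle sees past phases instead of $D$. It is enough to run Algorithm \ref{alg:batch} on the empirical distribution of each state, and the number of phases needed does not depend on how long a phase can last.

\begin{theorem}\label{thm:samples}
Let $D$ be a product distribution, and let $L$ be the Median Batch list for the empirical marginals of $\lceil n^4\ln(2n)\rceil$ independent samples from $D$. Then $\E[R_D(L)]\le21\mu\,\ON(D)+7$.
\end{theorem}

\begin{proof}
Let $\hat D$ be the product of the empirical marginals, let $\hat u_i$ be the corresponding functions, and put $\delta=n^{-2}$. For $N$ samples, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} states that
\[
\Pr\Big[\sup_t|\hat u_i(t)-u_i(t)|>\delta\Big]\le2e^{-2N\delta^2}.
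\]
So all the estimates are within $\delta$ except with probability $1/(2n)$. The exceptional event contributes at most $1/2$ to the expected cost. Fix samples for which it does not occur.

We repeat the proof of Theorem \ref{thm:upper} for $\hat D$, with durability defined by $\hat u$. However, $p_t$ still refers to the optimal algorithm for $D$, running on $D$. Only Lemma \ref{lem:evict} needs to change. A state that is not durable has $u_i(b)\le u_i(a)/2+3\delta/2$. An algorithm in that state at time $a$ is therefore evicted in $(a,b]$ with probability at least $1/2-3\delta/(2u_i(a))$, and it is in that state with probability at most $u_i(a)$. So the inequality of the lemma holds under $D$ with an extra term $3n\delta$.

The two probabilities in that inequality are products of at most $n$ factors $1-u_i(\cdot)$, and each changes by at most $n\delta$ when $D$ is replaced by $\hat D$. The lemma thus holds under $\hat D$ with an extra term $5n\delta$, and so does Lemma \ref{lem:batches}(c). The probabilities $\Pr[X_i=x]$ in \eqref{eq:late} add up to at most $n$, so
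\[
\E[R_{\hat D}(L)]\le21\mu\,\ON(D)+5n^2\delta .
\]

Finally, fix $L$ and pass from $\hat D$ to $D$ one coordinate at a time. With the other coordinates fixed, the event that a given state is a record is either trivial or a threshold condition on the changing coordinate. Its probability moves by at most $\delta$ in each step. Hence $R_D(L)\le R_{\hat D}(L)+n^2\delta$, and the three error terms total at most $7$.
\end{proof}

The safeguard of \cite[Section 2.3]{Rao} applies unchanged. Switching to random picks after $\lceil H_n\rceil$ picks at most doubles the expected cost, and bounds it by $O(\log n)$ on every input, whether or not the input comes from $D$.

\subsection{Comment on Correlated Saturation Times}

Without independence, the factor $H_n$ of a random list is the right order. Moreover, even when an excellent prediction exists, an efficient learner cannot do much better than a random list.

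\begin{theorem}\label{thm:correlated}
\begin{enumerate}
\item[(a)] For $n=2^q+2$ there is a distribution with $\ON(D)\le2$ and $R_D(L)\geq q/2$ for every list $L$.
\item[(b)] Let $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm does the following for all large $n$: given samples from any $D$ on $\{1,\dots,n\}^n$ with $\min_LR_D(L)\le3$, it outputs with probability at least $2/3$ a list with $R_D(L)\le(\log n)^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}

For (b) we reduce from \textit{Red-Blue Set Cover}. The input is a family of sets of red and blue elements, and the goal is a subfamily that covers all blue elements and as few red elements as possible. For every fixed $\varepsilon'>0$, it is NP-hard to approximate this problem within $2^{(\log N)^{1-\varepsilon'}}$ on inputs of size $N$. Dinur and Safra \cite{DS} proved this for minimum satisfying assignments of monotone depth three formulas, which is an equivalent problem \cite{CDKM}.

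\begin{proof}
(a) Let $Z$ be a uniform $q$-bit integer. One state is saturated at time $1+Z$ and one at time $2^q$. The others are indexed by $q$-bit integers $v$ and have $X_v=2^q+1+(v\oplus Z)$, where $\oplus$ is bitwise addition modulo $2$. An online algorithm waits in the second state, learns $Z$ from the first, and then picks the state that is saturated last.

Let $A_j$ be the set of $v$ for which $v\oplus Z$ begins with $j$ ones. The first member of $A_j$ in a given list is a record, and it is determined by the first $j$ bits of $Z$. For $0\le j<q$, it lies outside $A_{j+1}$ with probability $1/2$. The sets $A_j\setminus A_{j+1}$ are disjoint, so $R_D(L)\geq q/2$.

(b) Take an instance of size $N$, and add empty sets until there are $n=N$ sets. Optimum $0$ is easy to detect. By trying all values and keeping the best cover found, we may assume that we know the optimum $\kappa\geq1$. Replace every set that has more than $\kappa$ red elements by an empty set. Put $\gamma=(\log n)^{1-\varepsilon}$. We use the learner to cover at least half of any nonempty set $B$ of blue elements with at most $2^{36\gamma+3}\kappa$ red elements.

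The states are the sets. Let $q=\lceil\log n\rceil+1$. Draw $b$ uniformly from $B$. Independently for each red element $e$, draw $G_e\in\{1,\dots,q\}$ with $\Pr[G_e\geq j]=2^{-j}/\kappa$ for $2\le j\le q$. A set that contains $b$ is saturated at time $q+1$. Any other set is saturated at the largest $G_e$ among its red elements, or at time $1$ if it has none. This distribution can be sampled efficiently.

Suppose an optimal cover is listed first. It contains $b$, so there is no record after it. At most one record has value $1$ and at most one has value $q+1$. The other records number at most the red elements of the cover with $G_e\geq2$, of which there are $1/4$ in expectation. Hence $\min_LR_D(L)\le3$.

Now let $L$ be any list with $R_D(L)\le\gamma$. Let $P$ be its shortest prefix that covers at least half of $B$, and let $P^-$ be $P$ without its last set. Suppose that $P^-$ covers at least $2^{J+1}\kappa$ red elements for an integer $J\geq1$, so that $J+2\le q$. For $1\le j\le J+1$, let $P_j\subseteq P^-$ be the shortest prefix that covers at least $2^j\kappa$ red elements. It covers fewer than $(2^j+1)\kappa$. For each $j\le J$, consider three independent events:
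\begin{itemize}
\item $P^-$ does not cover $b$. This has probability at least $1/2$.
\item No red element covered by $P_j$ has $G_e\geq j+2$. This has probability at least $1/2$, by a union bound.
\item Some red element covered by $P_{j+1}$ but not by $P_j$ has $G_e\geq j+2$. There are at least $2^{j-1}\kappa$ such elements, so this has probability at least $1-e^{-1/8}\geq1/9$.
\end{itemize}
Together they force a record in $P_{j+1}\setminus P_j$, so $J\le36\gamma$. Thus $P^-$ covers fewer than $2^{36\gamma+2}\kappa$ red elements, and $P$ covers at most $2^{36\gamma+3}\kappa$.

We run the learner $n$ times and keep the prefix $P$ with the fewest red elements, which makes the failure probability exponentially small. Repeating on the uncovered blue elements covers them all in at most $1+\log n$ rounds. The approximation ratio is at most $(1+\log n)2^{36\gamma+3}$, which is below $2^{(\log N)^{1-\varepsilon/2}}$ for large $N$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.
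\end{proof}

\section{Conclusion}

When saturation times are independent, consulting the oracle only once per phase costs a factor of $\Theta(\log\log n)$ in the worst case, and an oracle that attains this factor can be trained efficiently. Such an oracle cannot simply minimize its prediction error or sort the states by a statistic of their own distributions. When saturation times are correlated, the factor is $\Theta(\log n)$ and good predictions are hard to find.

\subsection{Future Work}

Theorem \ref{thm:upper} also approximates the best \emph{list} for a product distribution within $O(\log\log n)$. Our lower bound does not rule out a constant factor for that easier comparison, and we do not know whether one is achievable in polynomial time. Our bounds also leave a gap when $\ON(D)=(\log n)^{1-o(1)}$. Finally, it would be interesting to know which limited forms of correlation still allow a loss of $o(\log n)$.

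\end{document}
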